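\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\capa}{cap}

\title{The Empirical Coding Game with Infinitely Many Constraints:
Gaussian Priors and a Dimension-Free Capacity Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Maximum Entropy can be beaten in the empirical coding game
with unknown sample size. The prior is any Gaussian measure on a separable
Banach space. The sample mean is constrained to any closed convex set whose
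interior meets the support of the prior, so there may be infinitely many
constraints. An explicit series decides whether Maximum Entropy is the only
strategy meeting its own worst-case guarantee or is beaten at every sample
size. The series gives the supremum of the constant savings exactly, and
characterizes all nondecreasing savings up to a factor $1\pm\varepsilon$.
The proof rests on a dimension-free formula for the probability that an
Ornstein--Uhlenbeck process visits a convex set containing the origin. Up to
a small dilation, which cannot be avoided, this probability is comparable to
a harmonic mean of the Gaussian measures of the set's neighbourhoods. The
same argument shows that the P\'olya--Szeg\H{o} parallel-surface bound on the
Newtonian capacity of a convex body is sharp up to one absolute constant in
all dimensions $k\ge3$.
\end{abstract}

\section{Introduction}
\citet{Topsoe79} characterized the Maximum Entropy (MaxEnt) distribution as
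the minimax code against a convex set of distributions. In applications one
usually knows a constraint on the data, not on their distribution.
\citet{Grunwald08} therefore introduced the \emph{empirical coding game}, in
which Nature picks an individual sequence that satisfies the constraint and
Statistician does not know its length. For a finite sample space and $k$
equality constraints of lattice form, he proved that MaxEnt can be beaten on
all such sequences if $k\ge3$, and cannot if $k\le2$.

Counting constraints says nothing about most convex sets. To require that an
average curve stay above an obstacle, or that an average feature vector lie
in a ball, is to impose infinitely many linear constraints at once. Convex
constraints of this kind underlie regularized MaxEnt \citep{Dudik07}. We
solve the game for Gaussian priors and all convex constraints that satisfy an
interior-point condition. The main difficulty is geometric: we need to know,
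with constants independent of the dimension, how likely a Gaussian process is
to visit a convex set. Sections~\ref{sec:overview}--\ref{sec:capacity} answer
that question, and Section~\ref{sec:games} applies the answer to the game.

\section{Informal Overview}\label{sec:overview}
\paragraph{Maximum Entropy and the Empirical Game}
Let $Q$ be a Gaussian prior and $\Gamma$ a closed convex set whose interior
meets the support of $Q$. The MaxEnt distribution $\tilde P$ minimizes the
Kullback--Leibler divergence $D(P\|Q)$ over all $P$ with mean in $\Gamma$.
Write $D$ for the minimum. On every sample of size $n$ with average in
$\Gamma$, the code based on $\tilde P$ is at least $nD$ nats shorter than the
code based on $Q$. We ask for which $g_n$ a single code, chosen without
knowledge of $n$, can replace $nD$ by $nD+g_n$.

\paragraph{Neighbourhoods of the Constraint}
Move the origin to the mean of $\tilde P$, and write $\gamma$ for the
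resulting centred Gaussian measure. Let $B$ be its Cameron--Martin ball; for
the standard normal distribution this is the Euclidean unit ball. For a
closed convex set $K$ put
\begin{equation}\label{eq:kappa}
\kappa(K)=\left(\int_0^1\frac{2r\,dr}{\gamma(K+rB)}\right)^{-1}.
\end{equation}
This is a harmonic mean of the probabilities of being near $K$. Clearly
$\kappa$ is monotone in $K$, and
\begin{equation}\label{eq:trivial}
\gamma(K)\le\kappa(K)\le r^{-2}\gamma(K+rB)\qquad(0<r\le1).
\end{equation}
Let $K_{n,M}$ be $\sqrt n$ times the set of averages in $\Gamma$ at which
MaxEnt does at most $M$ nats better than its guarantee $nD$.

\paragraph{Our Results}
Theorem~\ref{thm:main} shows that $\kappa(K)$ measures the probability that
the stationary Ornstein--Uhlenbeck process visits $K$ in unit time. It holds
for every closed convex $K$ containing $0$, up to a small dilation of $K$ and
constants that do not depend on the dimension. The normalized sample sum is
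such a process in logarithmic time. We deduce (Theorem~\ref{thm:value}) that
the supremum of the constant savings available at all large $n$ is exactly
\[
v=\inf\Big\{M>0:\ \sum_n\frac{\kappa(K_{n,M})}{n}=\infty\Big\}.
\]
If $v=0$, MaxEnt is the only strategy that meets its own guarantee. If $v>0$,
that guarantee can be improved at every $n$. Theorem~\ref{thm:test} treats
all nondecreasing savings, up to a factor $1\pm\varepsilon$. So the game with
unknown horizon is decided by concentration probabilities at fixed sample
sizes, once these are computed for relaxed versions of the constraint.

The answers can differ sharply from what counting suggests. A ball in Hilbert
space always has $v=0$. An obstacle that the MaxEnt mean touches at a
\emph{single} point can allow savings of order $\log n$, although its finite
discretizations allow none. The value $v$ can also be any positive real
number. The last of these examples shows in addition that the Gaussian
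assumption matters: in infinite dimension, a non-Gaussian prior with the same
covariance can give a different answer.

\section{Mathematical Preliminaries}\label{sec:prelim}
\paragraph{The Sample Space}
Let $\X$ be a separable Banach space and $Q$ a Gaussian measure on $\X$ with
mean $t_0$. Let $H$ be its Cameron--Martin space and $B$ the closed unit ball
of $H$. Then $B$ is compact in $\X$, and the support of $Q$ is the closure of
$t_0+H$ \citep{Bogachev98}. Logarithms are natural. The letters $c,C$ denote
positive constants that may change from line to line. In
Section~\ref{sec:capacity} they are absolute.

\paragraph{The Constraint}
The constraint is $n^{-1}\sum_{i=1}^nx_i\in\Gamma$. We make one assumption.
\begin{description}
\item[Condition 1:] The set $\Gamma\subset\X$ is closed and convex, and its
interior meets the support of $Q$.
\end{description}

\paragraph{Maximum Entropy}
The following is the Gaussian case of the existence of a dominating point
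\citep{Ney83,Dinwoodie92}.
\begin{proposition}\label{prop:dom}
Under Condition 1 there are $\tilde t\in\Gamma$, $D\ge0$ and a continuous
linear functional $\beta$ with the following properties. The translate
$\tilde P$ of $Q$ with mean $\tilde t$ has density
$\exp(D+\beta(x-\tilde t))$ with respect to $Q$, and $\beta(x-\tilde t)\ge0$
for all $x\in\Gamma$.
\end{proposition}
\begin{proof}
Let $\tilde t$ minimize $|x-t_0|_H$ over $\Gamma$. It exists by Condition 1
and compactness of $B$. If $\tilde t=t_0$, take $\beta=0$ and $D=0$.
Otherwise the ball $t_0+|\tilde t-t_0|_HB$ misses the interior of $\Gamma$,
and we let $\beta$ separate the two. By Condition 1, $\beta$ does not vanish
on $H$. It is maximal over the ball at $\tilde t$, so after scaling
$\beta(h)=\langle h,\tilde t-t_0\rangle_H$ on $H$. The Cameron--Martin
formula gives the density, with $D=|\tilde t-t_0|_H^2/2$.
\end{proof}
If $P$ has its mean in $\Gamma$, then $D(P\|Q)\ge D(P\|\tilde P)+D$. So
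$\tilde P$ is the MaxEnt distribution. From now on we translate so that
$\tilde t=0$ and write $\gamma=\tilde P$. Shrinking an interior point of
$\Gamma$ in the support of $\gamma$ towards $0$ shows that
\begin{equation}\label{eq:slater}
\gamma(\Gamma\cap\{\beta\le\varepsilon\})>0\qquad\text{for all }\varepsilon>0.
\end{equation}

\paragraph{The Ornstein--Uhlenbeck Process}
Let $(S_t)_{t\ge0}$ be the Brownian motion in $\X$ with $S_1\sim\gamma$. At
integer times it gives the partial sums of an i.i.d.\ sample from $\gamma$.
The process $U_t=e^{-t}S_{e^{2t}}$ is the stationary Ornstein--Uhlenbeck
process. For closed $K$ let
\[
\hit(K)=\Pr(U_t\in K\text{ for some }t\in[0,1]).
\]
We use three standard facts about $U$ and its semigroup $(P_t)$, which is
symmetric on $L^2(\gamma)$. First, $\|P_tf\|_2\le e^{-t}\|f\|_2$ if $f$ has
mean zero. Second, $\|P_tf\|_2\le\|f\|_{1+e^{-2t}}$ \citep{Nelson73}. Third,
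let $\gamma$ be standard normal on $\R^k$ and let $\tau$ be the hitting time
of a closed set $K$. Then $Ee^{-\tau}$ is the $1$-capacity of $K$
\citep[Chapters 2 and 4]{FOT11}. Hence
\begin{equation}\label{eq:dirichlet}
\hit(K)\le e\int(f^2+|\nabla f|^2)\,d\gamma
\end{equation}
for every Lipschitz $f$ that equals $1$ on a neighbourhood of $K$.

\section{The Capacity Theorems}\label{sec:capacity}
\begin{theorem}[Main Theorem: visiting a convex set]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. For every
centred Gaussian measure on a separable Banach space, every closed convex set
$K$ containing $0$, and every $\lambda\in(1,2]$,
\[
\hit(K)\le C\,\kappa(K)\qquad\text{and}\qquad
\hit(\lambda K)\ge c\,(\lambda-1)^2\,\kappa(K).
\]
\end{theorem}
The set $K$ need not be symmetric or bounded, and it may have measure zero.
The lower bound is the substantial part. The idea is that the same three
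numbers control both the growth of the neighbourhoods of a convex set and the
speed at which the process leaves it. Two of them describe the two thinnest
directions. The third describes all other directions together.

We need four lemmas. In them $k\ge3$, $B$ is the Euclidean unit ball of
$\R^k$, $\gamma$ is the standard normal distribution, and $V\sim\gamma$. Let
\[
A=\{x\in\R^k:\ x\cdot e_i\le d_i,\ i=1,\dots,N\}
\]
be a polyhedron with nonempty interior, with one unit normal $e_i$ for each
facet. Let $\sigma$ be either $\gamma$ or, if $A$ is bounded, Lebesgue
measure. Put $m=\sigma(A)$, and let $m\nu_i$ be the integral of the density
of $\sigma$ over facet $i$.

\begin{lemma}\label{lem:facets}
For all $y\in\R^N$,
$\ \sigma\{x: x\cdot e_i\le d_i+y_i\text{ for all }i\}\le m\exp(\sum_i\nu_iy_i)$.
\end{lemma}
\begin{proof}
Marginals of log-concave functions are log-concave \citep{Prekopa73}. So the
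logarithm of the left side is concave in $y$. Its partial derivatives at $0$
are the $\nu_i$, and it lies below its tangent plane.
\end{proof}

Define a seminorm and a number by
\[
\|x\|=\sum_i\nu_i|x\cdot e_i|,\qquad \delta=\sum_i\nu_id_i .
\]
For $j=1,2,3$, let $u_j$ maximize the seminorm among unit vectors orthogonal
to those already chosen, and put $a_j=\|u_j\|$. Write $x'$ for the orthogonal
projection of $x$ on the span of $u_1,u_2$, and $x''=x-x'$. Put
$b=E\|V''\|$ and
\[
\psi(r)=(1+a_1r)(1+a_2r),\qquad
\varphi(r)=\begin{cases}1/\psi(r),& r\le1/b,\\
(br)^{-3}/\psi(1/b),& r>1/b,\end{cases}
\]
with $1/0=\infty$. The function $\varphi$ is nonincreasing. If $b>0$, then
\begin{equation}\label{eq:cubic}
\int_{1/b}^\infty r\varphi(r)\,dr=\frac{1}{b^2\psi(1/b)}
\le2\int_0^{1/b}\frac{r\,dr}{\psi(r)} .
\end{equation}

\begin{lemma}\label{lem:norm}
For all $r>0$, $\ E\exp(-r\|V\|/2)\le C\varphi(r)$.
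\end{lemma}
\begin{proof}
A supporting functional of the seminorm at $u_1$ has Euclidean norm at most
$a_1$ and takes the value $a_1$ at $u_1$. It therefore equals $a_1u_1$, so
$a_1|x\cdot u_1|\le\|x\|$. In particular, removing the $u_1$ component of $x$
at most doubles $\|x\|$. Repeating the argument on $u_1^\perp$ and on
$\{u_1,u_2\}^\perp$ gives
\[
a_1|x\cdot u_1|+a_2|x\cdot u_2|+\|x''\|\le7\|x\|,\qquad
a_3|x\cdot u_3|\le\|x''\|.
\]
By independence,
\[
E\exp(-r\|V\|/2)\le C\chi(r)/\psi(r),\qquad
\chi(r):=E\exp(-r\|V''\|/14)\le1 .
\]
This settles the case $r\le1/b$. Now let $r>1/b$.

If $b\le5a_3$, then $\chi(r)\le C/(a_3r)\le C/(br)$. Also $a_1\ge a_2\ge b/5$,
so $\psi(r)\ge(br/6)^2\psi(1/b)$. The claim follows.

If $b>5a_3$, let $M$ be the median of $\|V''\|$. The function
$x\mapsto\|x''\|$ has Lipschitz constant $a_3$, so its variance is at most
$a_3^2$. Hence $M\ge b-a_3\ge4b/5>4a_3$. Theorem 4 of \citet{LO05} states
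that
\[
\Pr(\|V''\|\le tM)\le\tfrac12(2t)^{M^2/(4a_3^2)}\qquad(0\le t\le1).
\]
Thus $\Pr(\|V''\|\le tb)\le Ct^3$ for all $t>0$, and $\chi(r)\le C(br)^{-3}$.
Since $\psi(r)\ge\psi(1/b)$, the claim follows again.
\end{proof}

\begin{lemma}\label{lem:tube}
Let $0<r\le1/b$. If $\sigma$ is Lebesgue measure, then
$\vol(A+rB)\le Cm\psi(r)$. If $\sigma=\gamma$ and $r\le1$, then
$\gamma(A+rB)\le Cm\psi(r)+e^{-1/r^2}$.
\end{lemma}
\begin{proof}
Let $F=\{x:\ |x\cdot u_j|\le r/(1+a_jr)\text{ for }j=1,2,\ |x''|\le r\}$.
Since $\sum_i\nu_i|e_i''|=b\sqrt{\pi/2}$,
\[
\sum_i\nu_i\max_{x\in F}x\cdot e_i
=\sum_{j=1}^2\frac{a_jr}{1+a_jr}+rb\sqrt{\pi/2}\le4 .
\]
Lemma~\ref{lem:facets} gives $\sigma(A+F)\le e^4m$. The ball $rB$ is covered
by at most $4\psi(r)$ translates $z+F$ with $z=z'$ and $|z|\le\sqrt2\,r$.
This proves the first claim.

For the second, discard the set $\{|x'|>\sqrt2/r\}$, whose Gaussian measure
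is $e^{-1/r^2}$. Outside it, the normal density at $x$ is at most $e^3$ times
the density at $x-z$. So each set $A+F+z$ contributes at most $e^7m$.
\end{proof}

The next lemma says that if $\gamma(A)$ is very sensitive to dilation, then a
slightly smaller copy of $A$ has very small $\kappa$.

\begin{lemma}\label{lem:dilate}
Let $\sigma=\gamma$, $0\in A$ and $0<\eta\le1/4$. Then
$\kappa((1-2\eta)A)\le C\eta^{-2}e^{-\eta\delta/2}$.
\end{lemma}
\begin{proof}
Let $\mu=\gamma(\cdot\mid A)$ have mean $\bar x$ and covariance matrix
$\Sigma$, with eigenvalues $s_1^2\le s_2^2\le\cdots$. We record three facts.

(i) A distribution with a log-concave density relative to $\gamma$ has
covariance at most the identity \citep{BL76}. Apply this to $\mu$ and its
exponential tilts. It gives $s_j\le1$ and
$\int e^{z\cdot(x-\bar x)}d\mu\le e^{|z|^2/2}$ for all $z$.

(ii) The normal distribution maximizes entropy for given mean and covariance,
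so
\[
\log\frac1m=D(\mu\|\gamma)\ge\frac{|\bar x|^2}2+\frac12\sum_j(s_j^2-1-2\log s_j).
\]
All summands are nonnegative. Keeping two gives
$m\le e\,s_1s_2\,e^{-|\bar x|^2/2}$.

(iii) A centred log-concave real variable $\xi$ satisfies
$E\xi_+=E|\xi|/2\ge c_0(E\xi^2)^{1/2}$ for an absolute $c_0\in(0,1]$
\citep{Borell74}. Comparing support functions gives
$\bar x+\mathcal E\subset A$, where $\mathcal E=c_0\Sigma^{1/2}B$.

Put $K=(1-2\eta)A$ and $A_1=(1-\eta)A$. By Lemma~\ref{lem:facets},
$\mu(A_1)\le e^{-\eta\delta}$. Let
\[
\varepsilon=\frac{\eta}{1+|\bar x|},\qquad r=\frac{\varepsilon c_0s_3}{2}\le\frac18 .
\]
By (iii) and convexity, $K+\varepsilon(\bar x+\mathcal E)\subset A_1$. A grid
of mesh $\varepsilon c_0s_j$ in the eigendirections $j=1,2$ covers $rB$ by at
most $4s_3^2/(s_1s_2)$ translates $z+\varepsilon\mathcal E$ with $|z|\le2r$.
So $K+rB$ is covered by that many sets $A_1+w$, where
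$w=z-\varepsilon\bar x$ has $|w|\le1$. By Cauchy--Schwarz and (i),
\[
\gamma(A_1+w)\le m\int_{A_1}e^{-w\cdot x}\,d\mu
\le m\,e^{-\eta\delta/2}\,e^{|\bar x|+1}.
\]
Now (\ref{eq:trivial}) and (ii) give
\[
\kappa(K)\le\frac{Cs_3^2}{r^2}\,e^{|\bar x|-|\bar x|^2/2-\eta\delta/2}
\le\frac{C}{\eta^2}(1+|\bar x|)^2e^{|\bar x|-|\bar x|^2/2}\,e^{-\eta\delta/2}.
\]
The factor involving $\bar x$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to polyhedra.} By separability,
$K=\bigcap_{i\ge1}\{f_i\le t_i\}$ for continuous linear functionals $f_i$ and
numbers $t_i\ge0$. The sets $K_N=\bigcap_{i\le N}\{f_i\le t_i+1/N\}$ decrease
to $K$. Since $B$ is compact, $K_N+rB$ decreases to $K+rB$, and so
$\kappa(K_N)\to\kappa(K)$. Since $\{U_t:0\le t\le1\}$ is compact,
$\hit(\lambda K_N)\to\hit(\lambda K)$ for each $\lambda\ge1$.

On the support of $\gamma$, the functionals $f_1,\dots,f_N$ are combinations
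of finitely many functionals that are orthonormal in $L^2(\gamma)$. These map
$\gamma$ to a standard normal distribution, $B$ onto the Euclidean unit ball,
and $U$ to the standard Ornstein--Uhlenbeck process. So we may assume that
$K$ is a polyhedron in $\R^k$ with $0$ in its interior. Adding unused
coordinates, we may take $k\ge3$.

\emph{Step 2: the upper bound.} For $i\ge1$ let $r_i=2^{-i}$ and
$T_i=\gamma(K+r_iB)$. Let $h_i$ be the function of the distance to $K$ that
equals $1$ up to distance $r_i/2$, equals $0$ from distance $r_i$ on, and is
linear in between. The gradients of the $h_i$ are supported on disjoint
shells. Also $\|h_i\|_2\le T_i^{1/2}$ and $\sum r_i^2\le1$. So a finite
convex combination $f=\sum\alpha_ih_i$ satisfies
\[
\int(f^2+|\nabla f|^2)\,d\gamma\le5\sum_i\alpha_i^2T_i/r_i^2 .
\]
Take $\alpha_i$ proportional to $r_i^2/T_i$ and let the number of terms grow.
Then (\ref{eq:dirichlet}) gives $\hit(K)\le C/\sum_i(r_i^2/T_i)$. Finally,
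$1/\kappa(K)\le3\sum_ir_i^2/T_i$.

\emph{Step 3: two-point probabilities.} We apply the lemmas with
$A=\lambda K$ and $\sigma=\gamma$. Here $\delta\ge0$, because $0\in A$. Put
\[
R(t)=m^{-2}\Pr(U_0\in A,\ U_t\in A),\qquad\Theta=\int_0^1R(t)\,dt .
\]
The time spent in $A$ during $[0,1]$ has mean $m$ and second moment at most
$2m^2\Theta$. Hence $\hit(A)\ge1/(2\Theta)$. Let $\eta=(1-1/\lambda)/2$, so
that $K=(1-2\eta)A$ and $(\lambda-1)/4\le\eta\le1/4$. It suffices to prove
\begin{equation}\label{eq:goal}
\Theta\le C\eta^{-2}/\kappa(K).
\end{equation}

The pair $(U_0,U_t)$ has the law of $(Z+sV,Z-sV)/\sqrt{1+s^2}$, where $Z,V$
are independent standard normal vectors and $s^2=\tanh(t/2)$. Both points lie
in $A$ exactly when
\[
Z\cdot e_i\le\sqrt{1+s^2}\,d_i-s|V\cdot e_i|\qquad\text{for all }i .
\]
Conditioning on $V$ and using Lemma~\ref{lem:facets}, we get
$R(t)\le m^{-1}e^{\delta s^2/2}Ee^{-s\|V\|}$. For $t\le1$ we have
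$t/4\le s^2\le t/2$. So by Lemma~\ref{lem:norm} there is an absolute
$C_1\ge1$ with
\begin{equation}\label{eq:short}
R(r^2)\le y(r):=C_1\varphi(r)/m\qquad\text{for }0<r\le r_0:=(1+\delta)^{-1/2}.
\end{equation}

For longer times we use hypercontractivity. Fix $0<\rho\le r_0$ and put
$f=P_{\rho^2/2}1_A/m$. Then $\|f\|_1=1$ and
$1\le\|f\|_2^2=R(\rho^2)\le y(\rho)$. For $0\le t\le1$, the inequalities of
Nelson and H\"older give
\[
R(\rho^2+t)=\|P_{t/2}f\|_2^2\le\|f\|_{1+e^{-t}}^2
\le\|f\|_2^{2(1-\tanh(t/2))}\le y(\rho)^{1-t/4}.
\]
Together with (\ref{eq:short}), this yields
\begin{equation}\label{eq:split}
\Theta\le2\int_0^\rho ry(r)\,dr+\frac{Cy(\rho)}{1+\log y(\rho)}
\qquad(0<\rho\le r_0).
\end{equation}

\emph{Step 4: the choice of $\rho$.} Let $r_*>0$ be the largest number not
exceeding $\min(1,1/b)$ such that $m\psi(r)\ge e^{-1/r^2}$ on $(0,r_*]$. On
that interval Lemma~\ref{lem:tube} gives
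$\gamma(K+rB)\le\gamma(A+rB)\le Cm\psi(r)$. Hence
\[
I:=\int_0^{r_*}ry(r)\,dr\le C/\kappa(K).
\]

Suppose first that $r_*<\min(r_0,1/b)$. Then $m\psi(r_*)=e^{-1/r_*^2}$, so
$\log y(r_*)\ge r_*^{-2}$. Take $\rho=r_*$ in (\ref{eq:split}). As $y$ is
nonincreasing, $\Theta\le2I+Cr_*^2y(r_*)\le CI$. This proves (\ref{eq:goal}).

Suppose instead that $r_*\ge\min(r_0,1/b)$, and take $\rho=r_0$. Either
$r_0\le r_*$, or $r_*=1/b$ and (\ref{eq:cubic}) applies. In both cases
\[
\tfrac12r_0^2y(r_0)\le\int_0^{r_0}ry(r)\,dr\le3I .
\]
If $\log y(r_0)\ge\eta\delta/2$, the last term of (\ref{eq:split}) is at most
$C\eta^{-1}r_0^2y(r_0)\le C\eta^{-1}I$. If not, it is at most
$Ce^{\eta\delta/2}$, which is at most $C\eta^{-2}/\kappa(K)$ by
Lemma~\ref{lem:dilate}. So (\ref{eq:goal}) holds in every case.
\end{proof}

\begin{example}[the dilation is necessary]
We construct polyhedra containing $0$ with $\hit(K)/\kappa(K)\to0$. The
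construction is modelled on the polytopes with many distant facets of
\citet{Nazarov03}. Let $Z$ be a standard normal variable and let $y\to\infty$.
Put $a=e^{y^2}$, $p=\Pr(Z>a)$, $k=\lceil e^y/p\rceil$, and
\[
K=\{x\in\R^{1+k}:\ x_i\le a+x_0/a\text{ for }i=1,\dots,k\}.
\]
Uniformly in $0\le u\le y$, we have $\Pr(Z>a+u/a)\sim e^{-u}p$. Hence
$\gamma(K)\ge c\Pr(Z>y)$. Also $E\sum_{i\ge1}(x_i-a)_+^2\le3e^y/a^2$. With
$r^2=6e^y/a^2$, Markov's inequality gives $\gamma(K+rB)\ge1/4$. So
$1/\kappa(K)\le r^2/\gamma(K)+4$ stays bounded.

On the other hand, $K\subset\{x_0\ge y/2\}\cup K'$, where
$K'=\{x:\max_{i\ge1}x_i\le a+y/(2a)\}$. The first set is visited with
probability tending to $0$. For the second,
\[
\hit(K')\le Ca^2\gamma(K'+a^{-1}B)\le C\exp(2y^2-ce^{y/2})\to0 .
\]
\end{example}

For Lebesgue measure no dilation is needed. The Newtonian capacity $\capa(K)$
is the infimum of $\int|\nabla f|^2dx$ over compactly supported Lipschitz
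functions with $f\ge1$ on $K$.

\begin{theorem}[Newtonian capacity]\label{thm:newton}
There are absolute constants $c,C>0$ such that, for every $k\ge3$ and every
convex body $K\subset\R^k$,
\[
c\le\capa(K)\int_0^\infty\frac{r\,dr}{\vol(K+rB)}\le C .
\]
\end{theorem}
\begin{proof}
The upper bound is Step 2 above, without the term $f^2$ and with $i$ ranging
over all integers.

For the lower bound, note that both factors are monotone, translation
invariant and homogeneous in $K$. So we may assume that $K$ is a polytope,
and apply the lemmas with $A=K$ and Lebesgue measure. Let $G$ be the Green
kernel of $-\Delta$. Since $1/\capa(K)$ is the least energy of a probability
measure on $K$,
\[
\frac{m^2}{\capa(K)}\le\int_K\!\int_KG(x-z)\,dx\,dz
=\int_0^\infty E\vol\big(K\cap(K-\sqrt{2t}\,V)\big)\,dt .
\]
By Lemma~\ref{lem:facets},
$\vol(K\cap(K-2x))=\vol((K+x)\cap(K-x))\le me^{-\|x\|}$. Substitute $t=r^2$
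and note that $b>0$. Lemma~\ref{lem:norm}, (\ref{eq:cubic}) and
Lemma~\ref{lem:tube} give in turn
\[
\frac1{\capa(K)}\le\frac Cm\int_0^\infty r\varphi(r)\,dr
\le C\int_0^{1/b}\frac{r\,dr}{m\psi(r)}
\le C\int_0^\infty\frac{r\,dr}{\vol(K+rB)}.\qedhere
\]
\end{proof}

\paragraph{Related Results}
Bounding capacity from above with functions of the distance to $K$ is the
method of parallel surfaces of \citet{PS51}; \citet{Berg23} develops it in
general dimension. Our upper bounds use this method.
Theorem~\ref{thm:newton} shows that for convex bodies it never loses more
than an absolute factor. By Steiner's formula, the intrinsic volumes
therefore determine the capacity up to such a factor. In a fixed dimension
one can compare $K$ with its John ellipsoid, but the resulting constants
deteriorate with the dimension.

\citet{BPP95} estimate hitting probabilities of arbitrary sets within a
factor $2$, in terms of a capacity that must still be found by optimizing
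over measures. \citet{KLM04} give two-sided capacity estimates in Wiener
space for balls of the supremum norm. The exponential bound on
$\vol(K\cap(K-x))$ used above goes back to \citet{Schm92}. We know of no
earlier explicit dimension-free estimate that covers all convex sets.

\section{Consequences for the Coding Game}\label{sec:games}
\subsection{The Value of the Game}
A \emph{strategy} is a sequence of densities $p_n$ on $\X^n$ relative to
$Q^n$, with $p_0=1$ and $\int p_{n+1}(x^{(n)},x)\,Q(dx)=p_n(x^{(n)})$. The
value $+\infty$ is allowed on null sets. Let
\[
\mathcal C_n=\Big\{x^{(n)}\in\X^n:\ n^{-1}\sum_{i=1}^nx_i\in\Gamma\Big\}.
\]
A strategy \emph{saves $g$ at time $n$} if $\log p_n\ge nD+g$ everywhere on
$\mathcal C_n$. By Proposition~\ref{prop:dom}, MaxEnt saves $0$ at every $n$,
and no more. Thus we compare worst cases over $\mathcal C_n$. Under equality
constraints the MaxEnt density is constant on $\mathcal C_n$, and this is the
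comparison made by \citet{Grunwald08}.

A sequence $(g_n)$ is \emph{attainable} if one strategy saves $g_n$ at all
large $n$. The \emph{value} $v\in[0,\infty]$ is the supremum of the
attainable constants. For real $t,M>0$ put
\[
K_{t,M}=\sqrt t\,\Gamma\cap\{\beta\le M/\sqrt t\}.
\]

\begin{theorem}[the attainable savings]\label{thm:test}
Let $Q$ be Gaussian and assume Condition 1. Let $0<g_1\le g_2\le\cdots$, and
put
\[
b_n=\sup_{0<M\le g_n}e^{g_n-M}\kappa(K_{n,M}).
\]
\begin{enumerate}
\item If $\sum_nb_n/n<\infty$, then $((1-\varepsilon)g_n)$ is attainable for
every $\varepsilon>0$.
\item If $\sum_nb_n/n=\infty$, then $((1+\varepsilon)g_n)$ is attainable for
no $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[when MaxEnt can be beaten]\label{thm:value}
Let $Q$ be Gaussian and assume Condition 1. Then, with
$\inf\emptyset=\infty$,
\[
v=\inf\Big\{M>0:\ \sum_n\frac{\kappa(K_{n,M})}{n}=\infty\Big\}.
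\]
If $v=0$, every strategy that saves $0$ at all large $n$ equals MaxEnt almost
everywhere. If $v>0$, some strategy saves a fixed positive amount at every
$n\ge1$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Under the same assumptions, let
$G_n=\inf_{M>0}\{M-\log\kappa(K_{n,M})\}$. Suppose that $G_n\sim g_n$, where
$g_n$ is positive and nondecreasing and $g_n/\log\log n\to\infty$. Then
$(ag_n)$ is attainable for $a<1$ and not for $a>1$.
\end{corollary}

To prove these results we pass to $\tilde P$, under which all probabilities
below are taken. Put
\[
S_n=\sum_{i=1}^nx_i,\qquad W_n=e^{-\beta(S_n)}1\{S_n\in n\Gamma\}\in[0,1].
\]
A strategy is the same as a nonnegative martingale
$L_n=p_ne^{-nD-\beta(S_n)}$ with $L_0=1$. It saves $g$ at time $n$ exactly
when $L_n\ge e^gW_n$. The following lemma is a martingale form of the
recurrence argument of \citet{Grunwald08}. It does not use that $Q$ is
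Gaussian.

\begin{lemma}\label{lem:mart}
\begin{enumerate}
\item Let $Y\ge0$ be measurable on $\X^\infty$, with $0<EY<\infty$. There is a
strategy that saves $g-\log EY$ at time $n$ whenever $Y\ge e^gW_n$
everywhere.
\item Almost surely, $\limsup_nW_n=e^{-v}$.
\item The last two assertions of Theorem~\ref{thm:value} hold.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, obtain $L_n$ by integrating $Y/EY$ over the coordinates after the
$n$th.

By the Hewitt--Savage law, $\limsup W_n$ is almost surely a constant $w$. Any
strategy converges almost surely to a limit with $EL_\infty\le1$. If it saves
$g$ at all large $n$, then $L_\infty\ge e^gw$, so $g\le-\log w$. Conversely,
apply item 1 to $Y=\sup_{n\ge N}W_n$, whose mean tends to $w$ as
$N\to\infty$. This proves item 2.

If $v=0$ and the strategy saves $0$ at all large $n$, then $L_\infty\ge1$. By
Fatou's lemma $L_n\ge E[L_\infty\mid x^{(n)}]\ge1$. So $L_n=1$ almost surely.

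If $v>0$, take $Y=\sup_{n\ge1}W_n$. By item 1 it suffices to show that
$EY<1$. Otherwise $Y=1$ almost surely, and the supremum is attained because
$w<1$. Two blocks that each have $W=1$ concatenate to a block with $W=1$, by
convexity of $\Gamma$. The strong Markov property then gives $W_n=1$
infinitely often, contradicting $w<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We may assume $\varepsilon<1$. Define $q$ and $\lambda$ by
$q^2=\lambda^4=1+\varepsilon/2$. Constants may now depend on $\varepsilon$,
$g_1$, $Q$ and $\Gamma$, and the index $j$ is always large. Note that
$W_n\ge e^{-M}$ exactly when $S_n/\sqrt n\in K_{n,M}$. Since $0\in\Gamma$,
\begin{equation}\label{eq:sets}
\lambda K_{t,M}=K_{qt,qM},\qquad
K_{s,M}\subset K_{t,qM}\quad\text{for }s\le t\le q^2s .
\end{equation}
For $t\in[q^j,q^{j+1}]$, the process $S_t/\sqrt t$ is $U$ on an interval of
length $\log\lambda<1$. By stationarity, it visits a closed set $K$ with
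probability between $c\hit(K)$ and $\hit(K)$.

\emph{Item 1.} Let $n_j$ minimize $b_n$ over the integers in $[q^j,q^{j+1})$.
Then $\sum_jb_{n_j}<\infty$. Put
\[
Y_j=\exp(g_{n_j}/q)\max_{q^{j-1}\le n<q^j}W_n .
\]
For $1\le y<\exp(g_{n_j}/q)$, let $M=g_{n_j}/q-\log y$. Then
$0<qM\le g_{n_j}$. By (\ref{eq:sets}) and Theorem~\ref{thm:main},
\[
\Pr(Y_j\ge y)\le C\kappa(K_{n_j,qM})\le Cb_{n_j}\exp(qM-g_{n_j})=Cb_{n_j}y^{-q}.
\]
Hence $E(Y_j-1)_+\le Cb_{n_j}$. Choose $J$ so large that
$Y=1+\sum_{j\ge J}(Y_j-1)_+$ has $\log EY\le\varepsilon g_1/2$. For all large
$n$ we have $Y\ge e^{g_n/q}W_n$. By Lemma~\ref{lem:mart}, one strategy saves
$g_n/q-\varepsilon g_1/2\ge(1-\varepsilon)g_n$ at all these $n$.

\emph{Item 2.} Choose integers $n_j\in[q^j,q^{j+1})$ and numbers
$M_j\in(0,g_{n_j}]$ such that
\begin{equation}\label{eq:div}
\sum_je^{l_j}\kappa_j=\infty,\qquad\text{where }
l_j=g_{n_j}-M_j,\quad\kappa_j=\kappa(K_{n_j,M_j}).
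\end{equation}
Put $\eta=\varepsilon g_1/4$. Let $H_j$ be the event that
$W_n\ge\exp(-q^2M_j-\eta)$ for some integer $n\in[q^{j+2},q^{j+4}]$. We first
show that
\begin{equation}\label{eq:Hj}
\Pr(H_j)\ge c\kappa_j .
\end{equation}
By Theorem~\ref{thm:main}, with probability at least $c\kappa_j$ there is a
first $t\in[q^{j+2},q^{j+3}]$ with $S_t/\sqrt t\in\lambda K_{n_j,M_j}$. By
(\ref{eq:sets}), $S_t\in t\Gamma$ and $\beta(S_t)\le q^2M_j$ at that time.
Let $n=\lceil t\rceil+1$ and $s=n-t\in[1,2]$. Then $S_n-S_t=\sqrt s\,Z$,
where $Z\sim\gamma$ is independent of the past. By (\ref{eq:slater}), with a
fixed positive probability $Z\in\Gamma$ and $\beta(Z)\le\eta/2$. In that case
$S_n\in t\Gamma+s\Gamma=n\Gamma$ and $\beta(S_n)\le q^2M_j+\eta$. This proves
(\ref{eq:Hj}).

The Markov property and the $L^2$ decay of $P_t$ give
\[
|\mathrm{Cov}(1_{H_i},1_{H_j})|\le\lambda^{2-|i-j|}\sqrt{\Pr(H_i)\Pr(H_j)} .
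\]
So for every finite set $\mathcal J$ of indices,
\begin{equation}\label{eq:var}
\mathrm{Var}\sum_{j\in\mathcal J}1_{H_j}\le C\sum_{j\in\mathcal J}\Pr(H_j).
\end{equation}

Suppose that a strategy saves $(1+\varepsilon)g_n$ at all large $n$. On $H_j$
there is then an $n\ge q^{j+2}$ with
\begin{equation}\label{eq:large}
\log L_n\ge(1+\varepsilon)g_{n_j}-q^2M_j-\eta\ge q^2l_j+\eta .
\end{equation}
Let $\pi=\sum_j\Pr(H_j)$. If $\pi=\infty$, then by (\ref{eq:var}) and
Chebyshev's inequality infinitely many $H_j$ occur almost surely. This forces
$L_\infty\ge e^\eta$, which is impossible. So $\pi<\infty$.

For an integer $l\ge0$, let $\pi_l$ be the sum of $\Pr(H_j)$ over those $j$
with $l\le l_j<l+1$. By (\ref{eq:var}) and Cauchy--Schwarz, the union of
these events has probability at least $\pi_l/(\pi+C)$. By (\ref{eq:large})
and the maximal inequality for nonnegative martingales, it has probability at
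most $e^{-q^2l}$. Therefore
\[
\sum_je^{l_j}\Pr(H_j)\le(\pi+C)\sum_{l\ge0}e^{l+1-q^2l}<\infty .
\]
This contradicts (\ref{eq:div}) and (\ref{eq:Hj}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
For the constant sequence $g_n=M$ we have
$\kappa(K_{n,M})\le b_n\le e^M\kappa(K_{n,M})$. By Theorem~\ref{thm:test},
$v\ge M$ if $\sum_n\kappa(K_{n,M})/n$ converges, and $v\le M$ if it diverges.
This gives the formula. The rest is item 3 of Lemma~\ref{lem:mart}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Form $b_n$ for the sequence $(ag_n)$, where $a>0$. If $a<1$, then
$b_n\le e^{ag_n-G_n}\le(\log n)^{-2}$ for large $n$, and the series
converges. Let $a>1$, and take an $M$ that comes within $1$ of the infimum
defining $G_n$. Since $\kappa\le1$, we have $M\le G_n+1\le ag_n$ for large
$n$. So $b_n\ge1$, and the series diverges. As $a$ and $\varepsilon$ are
arbitrary, Theorem~\ref{thm:test} gives the result.
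\end{proof}

\subsection{Finitely and Infinitely Many Constraints}
Constants may now depend on the example.

\begin{example}[$k$ active inequalities]
Let $\gamma$ be standard normal on $\R^k$, $\Gamma=[0,\infty)^k$ and
$\beta(x)=\sum_ix_i$. For $M\le\sqrt n$ and $r\le1$, the measure
$\gamma(K_{n,M}+rB)$ is of order $(r+M/\sqrt n)^k$. For fixed $M$, it follows
that $\kappa(K_{n,M})$ is of order $1$ if $k=1$ and $1/\log n$ if $k=2$. In
both cases $v=0$. If $k\ge3$, then $\kappa(K_{n,M})$ is of order
$(M/\sqrt n)^{k-2}$, and $G_n\sim(k/2-1)\log n$. This is the Gaussian
counterpart of the threshold found by \citet{Grunwald08}.
\end{example}

\begin{example}[a ball in Hilbert space]
Let $\X$ be a Hilbert space and $\Gamma$ a closed ball satisfying
Condition~1. We show that $v=0$. If $\beta=0$, then
$\kappa(K_{n,M})\ge\gamma(\Gamma)>0$. Otherwise
$\Gamma=\{x:\|x\|^2\le2R\beta(x)\}$ for some $R>0$. So $K_{n,M}$ contains
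every $z$ with $\beta(z)=M/\sqrt n$ and $\|z\|^2\le2RM$.

Decompose $Z\sim\gamma$ into independent parts as $Z_0h+Z^\perp$, where $Z_0$
is standard normal, $|h|_H=1$ and $\beta(Z^\perp)=0$. For large $n$, we have
$Z\in K_{n,M}+rB$ whenever $\|Z^\perp\|^2\le RM$ and
$|Z_0-M/(\sqrt n\beta(h))|\le r$. Hence $\gamma(K_{n,M}+rB)\ge c_Mr$ for
$r\le1$. The series diverges for every $M$.
\end{example}

\begin{example}[an obstacle touched at one point]
Let $Q$ be Wiener measure on the continuous functions on $[0,1]$ that vanish
at $0$. Fix $\alpha\ge1$, and require the average path to lie above the
obstacle $s\mapsto s-(1-s)^\alpha$. MaxEnt is Brownian motion with unit
drift, and its mean touches the obstacle only at $s=1$. Put
\[
\theta=\frac{\alpha-1}{2\alpha-1}.
\]
We claim that $v=0$ if $\alpha=1$. If $\alpha>1$, we claim that $(a\log n)$
is attainable for $a<\theta$ and not for $a>\theta$.

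After centring,
\[
K_{n,M}=\{z:\ z(1)\le M/\sqrt n,\ \ z(s)\ge-\sqrt n(1-s)^\alpha\text{ for all }s\}.
\]
For a lower bound, write $z(s)=sz(1)+s\xi((1-s)/s)$, where $\xi$ is a
Brownian motion independent of $z(1)$. The function $s\mapsto s$ lies in $B$.
So, as in the previous example, $\kappa(K_{n,M})\ge c\,\pi_{n,M}$ for
$M\le\sqrt n$, where
\[
\pi_{n,M}=\Pr\big(\xi(u)\ge-M/\sqrt n-\sqrt n\,u^\alpha(1+u)^{1-\alpha}
\text{ for all }u\ge0\big).
\]
If $\alpha=1$, then $\pi_{n,M}=1-e^{-2M}$, and so $v=0$.

Let $\alpha>1$ and $u_*=n^{-1/(2\alpha-1)}$. By reflection, with probability
at least $c(nu_*)^{-1/2}=cn^{-\theta}$ we have $\xi\ge-n^{-1/2}$ on $[0,u_*]$
and $\xi(u_*)\ge0$. For $u\ge u_*$,
\[
\sqrt n\,u^\alpha(1+u)^{1-\alpha}\ge2^{1-\alpha}u/\sqrt{u_*}\,.
\]
So the remaining conditions hold with conditional probability at least $c$.
Thus $\kappa(K_{n,1})\ge cn^{-\theta}$.

For an upper bound, let $M\le\log n$ and $r=(\log(n+1))^{-1/2}$. If
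$z\in K_{n,M}+rB$, then the Brownian motion $\zeta(u)=z(1-u)-z(1)$ satisfies
\[
\zeta(u)\ge-M/\sqrt n-\sqrt n\,u^\alpha-r\sqrt u\ge-M/\sqrt n-2r\sqrt u
\qquad(u\le r^2u_*).
\]
The function $h(u)=2r(\sqrt{u+1/n}-\sqrt{1/n})$ lies in $B$, and
$\zeta+h\ge-(M+2)/\sqrt n$ on $[0,r^2u_*]$. Without the shift $h$, this event
has probability at most $C(M+2)r^{-1}n^{-\theta}$. By the Cameron--Martin
formula and H\"older's inequality, the shift raises a probability $p$ to at
most $C_\varepsilon p^{1-\varepsilon}$. So (\ref{eq:trivial}) gives
$\kappa(K_{n,M})\le n^{-\theta+o(1)}$, uniformly in $M\le\log n$. Therefore
$G_n\sim\theta\log n$, and Corollary~\ref{cor:rate} proves the claim.

Suppose the obstacle is imposed only at finitely many points, one of them
$s=1$. Then the analogue of $\pi_{n,M}$ tends to $1$, and $v=0$ for every
$\alpha$. So the saving is invisible in all such discretizations.
\end{example}

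\begin{example}[a finite positive value, and the role of normality]
Fix $a>0$ and put $\sigma_i=2a/\log i$ for $i\ge2$. Let $\gamma$ be the law of
$(Z_1,\sigma_2Z_2,\sigma_3Z_3,\dots)$ on the space of null sequences, where
the $Z_i$ are independent standard normal variables. Take $\beta(x)=x_1$ and
\[
\Gamma=\{x:\ x_1\ge0,\ \ |x_i|\le\sigma_i+x_1\text{ for }i\ge2\}.
\]
The constraint at time $n$ reads
\[
\beta(S_n)\ge\Lambda_n:=\sup_{i\ge2}\sigma_i(\sqrt n|Z_{n,i}|-n)_+ ,
\]
where for each $n$ the $Z_{n,i}$ are independent and standard normal.

We have $\Lambda_n\to a$ almost surely. Indeed, the $i$th term exceeds
$(1+\varepsilon)a$ with probability at most
$2\exp(-\max\{(1+\varepsilon)\log i,\,n/2\})$, which is summable over
$(n,i)$. Conversely, for all large $n$ some $i\le e^{2n}$ has
$|Z_{n,i}|\ge(2-\varepsilon)\sqrt n$, and then $\Lambda_n\ge(1-\varepsilon)a$.
The walk $\beta(S_n)$ visits every interval infinitely often. So
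$\limsup W_n=e^{-a}$, and $v=a$ by Lemma~\ref{lem:mart}.

Now replace $Z_2,Z_3,\dots$ by independent random signs, in both the prior
and the MaxEnt distribution. Means and covariances are unchanged. But
$\Lambda_n=0$, so $v=0$. Hence Theorem~\ref{thm:value} does not extend to
non-Gaussian priors by matching covariances.
\end{example}

\paragraph{Related Results}
The guarantee $nD$ for convex constraints is the inequality behind the large
deviation bound of \citet{Csiszar84}. \citet{GHB24} discuss it in terms of
growth-optimal e-variables. In that language our strategies are test
martingales for $Q$, and Theorem~\ref{thm:value} decides whether the
worst-case evidence supplied by the likelihood ratio can be raised at all
sample sizes at once.

If $n$ is known, the best saving is $-\log EW_n$. This is the large deviation
prefactor studied by \citet{Ney83}; see \citet{EK04} for related asymptotics
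in infinite dimension. The link between admissibility and recurrence goes
back to \citet{Brown71} in estimation, and to \citet{Grunwald08} in the
present game. We leave open the case of non-Gaussian priors with infinitely
many constraints.

\end{document}
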